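# A square-root law for the number of proximal subproblems in deterministic dual methods of convex programming

Claude

*Autonomous unpublished manuscript*

A convex program with $m$ inequality constraints can be solved by repeatedly minimizing its ordinary or penalty Lagrangian plus a proximal term with fixed coefficient $\lambda$. Suppose that a solution lies within distance $R$ of the starting point, and that, for multipliers in a given box, the Lagrangian cannot fall more than $V$ below a known bound on its initial values. It is shown that $O(\sqrt{m\lambda R^2/\varepsilon}+m\lceil\log(V/\varepsilon)\rceil)$ approximate minimizations give error $\varepsilon$ in the penalized objective, with no smoothness assumed. Conversely, if $N\ge m$ and there are $2N+m+2$ variables, no deterministic method making $N$ such minimizations can guarantee an error below $m\lambda R^2/N^{2+o(1)}$. Corresponding bounds hold for gradient methods on convex-concave functions which are smooth in the minimizing variable and have $m$ maximizing variables. Only subproblems or evaluations are counted, not arithmetic.

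## 1. Introduction

Let $X$ be a convex subset of a real Hilbert space, and let $f_0,\dots,f_m$ be finite convex functions on $X$. In a dual method for the problem

$$\text{minimize } f_0(x)\ \text{ over } x\in X,\quad\text{subject to } f_i(x)\le 0,\ i=1,\dots,m, \tag{P}$$

the constraints are absorbed into the ordinary Lagrangian $L_0(x,y)=f_0(x)+\sum_i y_if_i(x)$, or into the penalty Lagrangian

$$L_r(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[(y_i+2rf_i(x))_+^2-y_i^2\big],\qquad r>0. \tag{1.1}$$

Rockafellar [19] showed that approximate minimization of $L_r$ converts a bounded maximizing sequence for the dual into an asymptotically minimizing sequence for (P). He also pointed out that each value of the dual function costs a whole minimization, and asked for an algorithm that would use incomplete minimizations economically. For methods that change the multipliers after every step of the inner algorithm, he noted that there was little theory.

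To measure economy one needs a unit of work. We take the subproblem

$$\text{minimize } L_r(x,y)+\tfrac{\lambda}{2}|x-w|^2\ \text{ over } x\in X, \tag{1.2}$$

where $r\ge0$ and $\lambda>0$ are fixed and the method chooses $w$ and $y$. For $r>0$ this is the subproblem of the proximal method of multipliers [20]. For $r=0$ it preserves any separability present in (P), and it is therefore a standard tool in decomposition [1].

Suppose that a solution lies within distance $R$ of the starting point, and put $T=\sqrt{\lambda R^2/\varepsilon}$. Without constraints, $O(T)$ subproblems give error $\varepsilon$, by Güler's version [7] of Nesterov's method [15]. With constraints, two kinds of result are available. Primal-dual methods such as [2] need on the order of $1/\varepsilon$ steps. This order is optimal in Euclidean geometry when $m$ is unrestricted [17], although $\varepsilon^{-2/3}$ is the right order, up to logarithms, for matrix games on a simplex [10, 11]. When $m$ is moderate, one can instead maximize the dual by cutting planes and run an accelerated method for each trial multiplier. This is the approach of Gladin et al. [5] and Xu [21], which is the closest earlier work. Its cost is the product $mT$, times logarithmic factors. For smooth programs, Zhang and Lan [22] need only $O(T)$ iterations, but each uses all $m+1$ gradients.

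Must the costs of the outer and inner problems be multiplied, or is it enough to add them? We show that the answer lies in between.

Under a boundedness assumption stated in Section 2, we give a method which changes the multipliers after every subproblem and needs

$$O\big(\sqrt m\,T+m\lceil\log(V/\varepsilon)\rceil\big) \tag{1.3}$$

subproblems, each solved only approximately. The same bound holds for gradient steps on any convex-concave function $K(x,y)$, $y\in\mathbb R^m$, whose gradient in $x$ is $\lambda$-Lipschitz in $x$. No smoothness in $y$ and no bound on mixed derivatives is required.

We then prove that, for deterministic methods in high dimension, the exponent $\frac12$ on $m$ cannot be lowered. For (P) this is so even if the constraints are affine and known in advance. The first term of (1.3) and the lower bound differ by a factor $\exp O(\sqrt{\log N})$, where $N\ge m$ is the number of subproblems.

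Throughout, we count only subproblems or evaluations of $K$. The method also solves auxiliary problems involving stored data, including a center of gravity in $\mathbb R^m$, and their cost is not estimated.

## 2. The proximal Lagrangian

Let $Y\subset\mathbb R^m$, $m\ge1$, be a compact convex set with nonempty interior. Let $K:X\times Y\to\mathbb R$ be convex in $x$ and concave in $y$. We wish to minimize

$$\Phi(x)=\sup_{y\in Y}K(x,y).$$

We assume that a point $x^0\in X$ and numbers $M_0$ and $V>0$ are known such that

$$\Phi(x^0)\le M_0,\qquad K(x,y)\ge M_0-V\quad\text{on } X\times Y. \tag{2.1}$$

For (P) we take $K=L_r$ and $Y=[0,D]^m$. The term of $L_r$ belonging to the $i$th constraint equals $\min\{y_iu+ru^2: u\ge f_i(x)\}$, and $L_r$ is convex-concave [19, Theorem 3.1]. The same formula gives

$$\Phi(x)\ge f_0(x)+D\sum_i f_i(x)_+\ \text{ for } x\in X,\qquad \Phi(x)=f_0(x)\ \text{ for feasible } x. \tag{2.2}$$

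Numbers as in (2.1) exist if the $f_i$ are bounded below on $X$. They also exist if $r>0$ and the dual function $\inf_xL_r(x,\cdot)$ is not identically $-\infty$, since that function is then finite and continuous [19, Theorem 3.2].

A *cut* is a pair $(x,A)$, where $x\in X$ and $A$ is an affine function with $A\ge K(x,\cdot)$ on $Y$. A *step* at $(w,y)$, with positive parameters $(\lambda,\alpha,\rho)$, is any procedure which yields a cut $(x^+,A)$ such that $A(y)=K(x^+,y)$ and

$$K(x^+,y)+\tfrac\lambda2|x-x^+|^2\le K(x,y)+\tfrac\lambda2|x-w|^2+\alpha \tag{2.3}$$

for all $x\in X$ with $|x-w|\le\rho$.

The point $y$ will always be interior to $Y$, so that $A$ is obtained from one supergradient of $K(x^+,\cdot)$. For $K=L_r$ it is determined by the values $f_i(x^+)$. There are two ways of meeting (2.3).

**Lemma 2.1.** *Condition (2.3) holds if $x^+$ minimizes $\Theta(x)=K(x,y)+\frac\lambda2|x-w|^2$ over $X$ to within $\min\{\alpha/4,\ \alpha^2/(4\lambda\rho^2)\}$.*

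*Proof.* Put $t=\min\{\frac12,\alpha/(2\lambda\rho^2)\}$, so that the tolerance is $t\alpha/2$. Comparing $x^+$ with $(1-t)x^++tx$ and using the strong convexity of $\Theta$, we get

$$\Theta(x^+)+\tfrac\lambda2(1-t)|x-x^+|^2\le\Theta(x)+\alpha/2 .$$

Moreover $t|x-x^+|^2\le 2t\rho^2+|x^+-w|^2$ and $\lambda t\rho^2\le\alpha/2$. These inequalities give (2.3). ∎

**Lemma 2.2.** *Let $X$ be closed and $w\in X$. Suppose that $K(\cdot,y)$ is differentiable and that, for some $\nu\in[0,1]$ and $H>0$,*

$$|\nabla_xK(x,y)-\nabla_xK(x',y)|\le H|x-x'|^\nu\qquad(x,x'\in X). \tag{2.4}$$

*If $\lambda=2H^{2/(1+\nu)}\alpha^{-(1-\nu)/(1+\nu)}$, then the projection $x^+$ of $w-\lambda^{-1}\nabla_xK(w,y)$ on $X$ satisfies (2.3) for every $\rho$.*

*Proof.* As in [4], we trade smoothness for an additive error. One has $Ht^{1+\nu}\le\alpha$ when $0\le t\le(\alpha/H)^{1/(1+\nu)}$, and $Ht^{1+\nu}\le\lambda t^2/2$ for larger $t$. If $\ell$ is the linearization of $K(\cdot,y)$ at $w$, it follows that

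$$K(x^+,y)-\alpha\le \ell(x^+)+\tfrac\lambda2|x^+-w|^2\le \ell(x)+\tfrac\lambda2|x-w|^2-\tfrac\lambda2|x-x^+|^2 .$$

The second inequality holds because $x^+$ minimizes $\ell+\frac\lambda2|\cdot-w|^2$ over $X$. Finally, $\ell(x)\le K(x,y)$. ∎

## 3. Cuts and the choice of multipliers

Given a finite list of cuts $(x^l,A_l)$, put

$$U(y)=\min_lA_l(y),\qquad M=\max_YU .$$

By the minimax theorem there are weights $a_l\ge0$, with sum 1, such that $\max_Y\sum_la_lA_l=M$. The point $\hat x=\sum_la_lx^l$ then satisfies

$$\Phi(\hat x)\le M. \tag{3.1}$$

This is the usual recovery of a primal point from dual cuts [3, 13]. The task is therefore to drive $M$ down.

One step lowers the value at a given multiplier only a little, so the cuts will be shallow. To make use of them we modify the center-of-gravity method [12, 16]. For $\eta>0$, let $\pi$ be the probability measure on $Y$ with density proportional to $e^{U/\eta}$. Its mean, denoted by $y(U,\eta)$, is interior to $Y$.

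**Theorem 3.1.** *If $A$ is affine and $A(y(U,\eta))\le M-(m+1)\eta$, then*

$$\int_Ye^{\min\{U,A\}/\eta}\,dy\le e^{-1/4}\int_Ye^{U/\eta}\,dy .$$

*Proof.* We first recall why

$$\mathbb E_\pi U\ge M-m\eta, \tag{3.2}$$

an estimate familiar from simulated annealing [9]. Normalize so that $\eta=1$, $0\in Y$ and $U(0)=M=0$. For $\beta\ge1$, concavity gives $\beta U(y/\beta)\ge U(y)$. Hence

$$\int_Ye^{\beta U}\ge\int_{Y/\beta}e^{\beta U}\ge\beta^{-m}\int_Ye^{U}.$$

Differentiation from the right at $\beta=1$ yields (3.2).

The rest is a form of Grünbaum's inequality [6]. The function $W=(U-A)/\eta$ is concave, and $\mathbb E_\pi W\ge1$ by (3.2). Prékopa's theorem [18] says that marginals of log-concave functions are log-concave. Therefore $G(t)=\pi\{W\ge t\}$ is log-concave. Since $\pi\{G(W)\le a\}\le a$ for $0\le a\le1$, we have $\mathbb E_\pi\ln G(W)\ge-1$. Jensen's inequality now gives

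$$G(1)\ge G(\mathbb E_\pi W)\ge e^{-1}.$$

The ratio of the two integrals in the theorem is thus

$$\mathbb E_\pi e^{-W_+}\le1-e^{-1}(1-e^{-1})<e^{-1/4}.\qquad∎$$

## 4. Reduction to a sequence of single steps

The method keeps a list of cuts, initially $(x^0,M_0)$ alone, and a point $z$ called the center. The center plays the part of the auxiliary sequence in Nesterov's method. It is not reset when the multipliers change, and it moves only when a step fails to give a sufficiently deep cut.

The computation proceeds in stages $j=1,2,\dots$. Choose positive numbers $\lambda_j$ and $R_j$ and a nonincreasing sequence $\tau_j\in(0,1]$, and put

$$\Delta_j=2^{-j}V,\qquad\delta_j=\frac{\tau_j\Delta_j}3,\qquad\eta_j=\frac{\delta_j}{m+1},\qquad n_j=\Big\lceil\frac{3\tau_j\lambda_jR_j^2}{2\Delta_j}\Big\rceil .$$

Stage $j$ begins with a center $z\in X$, which is $x^0$ unless otherwise stated, and repeats the following operations.

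1. From the list, determine $U$, $M$, $\hat x$ and $y=y(U,\eta_j)$.
2. Put $w=(1-\tau_j)\hat x+\tau_jz$. Take a step at $(w,y)$ with parameters $(\lambda_j,\delta_j,\tau_jR_j)$, obtaining $(x^+,A)$.
3. If $A(y)\le M-\delta_j$, call the step *dual* and leave $z$ unchanged. Otherwise call it *primal* and replace $z$ by $z^+=z+(x^+-w)/\tau_j$, or by the projection of $z^+$ on $X$ if $X$ is closed.
4. Add $(x^+,A)$ to the list.

The stage ends with its $n_j$th primal step. The list is carried over to the next stage, so that $M$ never increases.

**Theorem 4.1.** *Assume (2.1). Let $x^*\in X$ have $v=\Phi(x^*)<\infty$, and suppose that the initial center of each stage $j$ is within $R_j$ of $x^*$. Let $0<\varepsilon<V$ and $p=\lceil\log_2(V/\varepsilon)\rceil$. Then $\Phi(\hat x)\le v+\varepsilon$ holds permanently after at most*

$$\sum_{j=1}^p\Big[\frac{40(m+1)}{\tau_j}+\frac{2\tau_j\lambda_jR_j^2}{\Delta_j}\Big] \tag{4.1}$$

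*steps.*

We estimate the two kinds of step separately.

**Lemma 4.2.** *If stage $j$ begins with $|z-x^*|\le R_j$, then $M\le v+\Delta_j$ when it ends.*

*Proof.* Drop the index $j$. If the assertion is false, then $M>v+\Delta$ throughout the stage. Consider a primal step at which $|z-x^*|\le R$, and put $x=(1-\tau)\hat x+\tau x^*$. Then

$$x-w=\tau(x^*-z),\qquad x-x^+=\tau(x^*-z^+).$$

Whatever the current multiplier may be, (3.1) gives

$$K(x,y)\le(1-\tau)M+\tau v<M-3\delta .$$

Since the step is primal, $K(x^+,y)>M-\delta$. Substitution in (2.3), with $\alpha=\delta$, yields

$$\tfrac12\lambda\tau^2|z^+-x^*|^2<\tfrac12\lambda\tau^2|z-x^*|^2-\delta .$$

Projection does not increase the distance to $x^*$. By induction, $|z-x^*|\le R$ throughout the stage, and the decrease occurs at all $n$ primal steps. This is impossible, because $n\delta\ge\frac12\lambda\tau^2R^2$. ∎

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1, if $M>v$ at some time during stage $k$, then at most $36(m+1)\sum_{j\le k}1/\tau_j$ dual steps have been taken up to that time.*

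*Proof.* During stage $j$ define

$$\Psi=\ln\Big(\frac1{\operatorname{vol}Y}\int_Ye^{(U-v)/\eta_j}\,dy\Big).$$

A primal step does not increase $\Psi$. A dual step decreases it by at least $\frac14$, according to Theorem 3.1.

At the beginning of stage $j$ we have $U-v\le2\Delta_j$ on $Y$. This follows from (2.1) if $j=1$, and from Lemma 4.2 otherwise. Thus the initial value of $\Psi$ is at most $2\Delta_1/\eta_1=6(m+1)/\tau_1$. Passing from stage $j-1$ to stage $j$ increases $\Psi$ by at most

$$2\Delta_j\big(\eta_j^{-1}-\eta_{j-1}^{-1}\big)\le6(m+1)/\tau_j .$$

For a lower bound, let $y^\circ$ maximize $U$ and put $t=\delta_k/V$. By (2.1), $U\ge M_0-V\ge M-V$ on $Y$. Concavity gives $U\ge M-tV>v-\delta_k$ on $y^\circ+t(Y-y^\circ)$. Hence

$$-\Psi\le m\ln\frac{3\cdot2^k}{\tau_k}+m+1\le(m+1)\Big(k\ln6+\frac1{\tau_k}\Big)\le3(m+1)\sum_{j\le k}\frac1{\tau_j},$$

where we have used $1+\ln a\le a$. The total decrease of $\Psi$ is therefore at most $9(m+1)\sum_{j\le k}1/\tau_j$. ∎

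*Proof of Theorem 4.1.* Consider a time at which $M>v+\varepsilon$. Since $\Delta_p\le\varepsilon$, Lemma 4.2 shows that stage $p$ has not ended. By Lemma 4.3, the number of steps taken is at most

$$\sum_{j\le p}\big[n_j+36(m+1)/\tau_j\big].$$

This is smaller than (4.1) by more than 1. The theorem follows from (3.1) and the monotonicity of $M$. ∎

**Corollary 4.4.** *Let $K=L_r$, $r\ge0$, and $Y=[0,D]^m$, and assume (2.1). Suppose that (P) has an optimal solution $x^*$ with $|x^*-x^0|\le R$. For $0<\varepsilon<V$, a point $\hat x\in X$ satisfying*

$$f_0(\hat x)+D\sum_if_i(\hat x)_+\le f_0(x^*)+\varepsilon \tag{4.2}$$

*is obtained from at most*

$$90\sqrt{(m+1)\lambda R^2/\varepsilon}+40(m+1)\lceil\log_2(V/\varepsilon)\rceil \tag{4.3}$$

*approximate minimizations (1.2).*

*Proof.* Take $\lambda_j=\lambda$, $R_j=R$ and

$$\tau_j=\min\Big\{1,\ 4\sqrt{(m+1)\Delta_j/(\lambda R_j^2)}\Big\}. \tag{4.4}$$

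By Lemma 2.1, it suffices to solve the subproblems of stage $j$ to within $\min\{\tau_j\Delta_j/12,\ \Delta_j^2/(36\lambda R^2)\}$. The $j$th term of (4.1) is at most

$$40(m+1)+18\sqrt{(m+1)\lambda R_j^2/\Delta_j}. \tag{4.5}$$

Since $\Delta_p>\varepsilon/2$, we have $\sum_{j\le p}\Delta_j^{-1/2}\le5\varepsilon^{-1/2}$. This gives (4.3), and (4.2) follows from (2.2). ∎

Inequality (4.2) requires no constraint qualification. If there is a Kuhn–Tucker vector with components at most $D-1$, it implies that the total constraint violation, as well as the excess in the objective, is at most $\varepsilon$.

**Corollary 4.5.** *Assume (2.1). Let $X$ be closed, let (2.4) hold for all $y\in Y$, and let $\Phi$ have a minimizer within $R$ of $x^0$. For $0<\varepsilon<V$, one can minimize $\Phi$ to within $\varepsilon$ using*

$$O\Big(m^{\frac{2\nu}{1+3\nu}}\big(HR^{1+\nu}/\varepsilon\big)^{\frac2{1+3\nu}}+m\lceil\log_2(V/\varepsilon)\rceil\Big)$$

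*evaluations of $K$, of $\nabla_xK$, and of a supergradient in $y$. The implied constant is absolute.*

*Proof.* Use Lemma 2.2 with $\alpha=\delta_j$ to define $\lambda_j$, and take $R_j=R$. With $Q_j=HR^{1+\nu}/\Delta_j$, the second summand in (4.1) is at most $12\,\tau_j^{2\nu/(1+\nu)}Q_j^{2/(1+\nu)}$. Choose

$$\tau_j=\min\Big\{1,\ (m+1)^{\frac{1+\nu}{1+3\nu}}Q_j^{-\frac2{1+3\nu}}\Big\}.$$

The $j$th term of (4.1) is then at most

$$40(m+1)+52(m+1)^{\frac{2\nu}{1+3\nu}}Q_j^{\frac2{1+3\nu}}.$$

The last expression grows geometrically in $j$ with ratio at least $\sqrt2$, and $\Delta_p>\varepsilon/2$. Summation gives the result. ∎

**Corollary 4.6.** *Assume (2.1). Suppose that every $K(\cdot,y)$ is $\mu$-strongly convex, that $\Phi$ attains its minimum, and that steps with a fixed $\lambda$ are available. For $0<\varepsilon<V$, error $\varepsilon$ is reached in at most*

$$\Big(36\sqrt{(m+1)\lambda/\mu}+40(m+1)\Big)\lceil\log_2(V/\varepsilon)\rceil$$

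*steps.*

*Proof.* Begin each stage with $z=\hat x$, and use (4.4) with $R_j^2=4\Delta_j/\mu$. By induction from (2.1) and Lemma 4.2, $\Phi(\hat x)\le\min\Phi+2\Delta_j$ at the beginning of stage $j$. Strong convexity then places $z$ within $R_j$ of the minimizer. Now sum (4.5). ∎

## 5. Lower bounds on the rate of convergence

For large $N$, Corollary 4.4 gives an error of order $m\lambda R^2/N^2$ after $N$ subproblems. We now show that the power of $m$ is correct. The methods considered are deterministic but otherwise arbitrary. In particular, their queries need not lie in any span or convex hull of earlier answers.

Let $q$ be the least positive integer with $2^{q^2}>N$, and put

$$\omega(N)=18\,q\,16^q=\exp O\big(\sqrt{\log 2N}\big).$$

**Theorem 5.1.** *Let $N\ge m\ge1$ and $\lambda,R>0$. Put*

$$\varepsilon=\frac{m\lambda R^2}{\omega(N)N^2},\qquad M_0=\varepsilon,\qquad V=(m+4)\varepsilon. \tag{5.1}$$

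*(a) For every $r\ge0$ there are a polyhedron $X\subset\mathbb R^{2N+m+2}$, affine constraints $f_1,\dots,f_m$, a strictly feasible point $x^0$ and a number $D>0$ with the following property. Let a deterministic method solve $N$ subproblems (1.2) exactly, learning each minimizer and the function values there, and then name a point $\hat x\in X$. There is a polyhedral convex $f_0$ for which (2.1) holds, (P) has an optimal solution within $R$ of $x^0$, and (4.2) fails.*

*(b) Let $X=\mathbb R^{2N+2}$, $x^0=0$ and $Y=[0,m\varepsilon/2]^m$. Let a deterministic method evaluate $K$ and its full gradient at $N$ points, and then name a point $\hat x$. There is a differentiable convex-concave $K$, with $\nabla_xK$ $\lambda$-Lipschitz in $x$, for which (2.1) holds, $\Phi$ has a minimizer of norm at most $R$, and $\Phi(\hat x)>\min\Phi+\varepsilon$.*

Both parts come from one construction. Let $S$ be the unit simplex in $\mathbb R^m$, let $n=2N+2$, and put

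$$\delta=\frac{m\varepsilon}{4q4^qN},\qquad\gamma=\sqrt{\lambda\delta},\qquad\sigma=\frac{\delta}{2m^2}.$$

A *query* consists of a point $w\in\mathbb R^n$ and a continuous strictly convex function $\varphi$ on $S$ such that $\ell\le\varphi\le\ell+\sigma$ for some affine $\ell$. Given a finite convex function $F$ on $\mathbb R^n\times S$, the *answer* is the minimizer of

$$F(x,s)+\tfrac\lambda2|x-w|^2+\varphi(s), \tag{5.2}$$

together with the value of $F$ there. For the polyhedral functions used below, this minimizer exists and is unique.

**Lemma 5.2.** *Let a deterministic method make $N$ queries and name a point $\hat x\in\mathbb R^n$. There are a polyhedral convex function $F\ge-3\varepsilon$, which is $\gamma$-Lipschitz in $x$, a point $x^*$ with $|x^*|\le R$, and a vector $c\ge0$ with $\sum_ic_i\le m\varepsilon/2$, such that, when the method is applied to $F$,*

$$F(0,s)\le0,\qquad F(x^*,s)=-3\varepsilon,\qquad F(x,s)\ge\gamma\,e\cdot(x-\hat x)-c\cdot s$$

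*for all $x\in\mathbb R^n$ and $s\in S$, where $e$ is a unit vector.*

As in [8, 14], $F$ will be a maximum of affine functions, one new direction being revealed per query. In the classical construction, all later functions must be lowered by about $\delta$ to keep them hidden. Here the answer will usually have $s$ concentrated on a few coordinates. It is then enough to lower the later functions in those coordinates, which costs much less at the center of $S$.

The difficulty is that a method can use the functions it has already found to hold $s$ near the center. We prevent this by periodically covering old functions with new ones which all depend on $s$ in the same way.

*Proof of Lemma 5.2.* Inequalities between vectors are componentwise. We write $\mathbf 1_I$ for the indicator vector of $I\subset\{1,\dots,m\}$ and $\mathbf 1$ for the vector of ones. Put $J=2^q$, so that $N<J^q$.

We construct orthonormal vectors $e_1,e_2,\dots$ and a nondecreasing vector $c$, initially $0$. The current function $F$ is the maximum of the constant $-3\varepsilon$ and finitely many *pieces*

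$$(k,\theta,b):\qquad (x,s)\mapsto\theta\gamma\,e_k\cdot x-b\cdot s,$$

where $0<\theta\le1$ and $0\le b\le c$. After $t$ rounds, with answers $(x_l,s_l)$, the following properties will hold.

(i) The value of $F$ at each $(x_l,s_l)$ is the value originally reported, and it is at least $-c\cdot s_l$.

(ii) The indices $1,\dots,t$ are divided into consecutive blocks according to the base-$J$ expansion of $t$, larger blocks first. A block $B$ of level $j$ has $J^j$ elements, a number $\theta_B=2^{-j}$ and a vector $b_B$. The vector $b_B$ is at least the value which $c$ had before the first round of $B$. For each $k\in B$, the piece $(k,\theta_B,b_B)$ is present, and it is called *current*.

(iii) Every piece $(k,\theta,b)$ with $k\in B$ satisfies

$$\theta_B\le\theta,\qquad (c-b)/\theta\le(c-b_B)/\theta_B .$$

These properties persist when $c$ is increased. Pieces are never removed, so (i) ensures that all earlier answers remain correct. Property (iii) has the following consequence. If $\tilde c\ge c$ and all current pieces are at most $-\tilde c\cdot s$ at $(x,s)$, then so are all pieces. Indeed,

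$$\gamma\,e_k\cdot x\le-(\tilde c-b_B)\cdot s/\theta_B\le-(\tilde c-b)\cdot s/\theta. \tag{5.3}$$

*A trial problem.* Let $(w,\varphi)$ be the next query, with associated affine function $\ell$. Choose a unit vector $e=e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to all query points so far, including $w$. The optimality condition in (5.2) places each earlier $x_l$ in the span of these vectors, so $e\cdot x_l=0$. Put

$$G(x,s)=\max\{F(x,s),\ \gamma\,e\cdot x-c\cdot s-\delta\},$$

$$\psi=\min_{x,s}\big\{G(x,s)+\tfrac\lambda2|x-w|^2+\ell(s)\big\}. \tag{5.4}$$

Let $(x^\circ,s^\circ)$ attain this minimum. Since $G$ is nondecreasing in the direction $e$ and $e\cdot w=0$, we have $e\cdot x^\circ\le0$. Put $a=G(x^\circ,s^\circ)+c\cdot s^\circ$.

If $a\ge0$, let $I=\emptyset$.

If $a<0$, put $\tilde c=c-a\mathbf 1$. Let $P$ be the set of $s\in S$ for which the constant $-3\varepsilon$ and all current pieces, evaluated at $(x^\circ,s)$, are at most $-\tilde c\cdot s$. Then $s^\circ\in P$. By (5.3), and because $\gamma\,e\cdot x^\circ-\delta\le a$, we have

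$$G(x^\circ,s)\le-\tilde c\cdot s\qquad(s\in P),$$

with equality at $s^\circ$. Hence any vertex of $P$ which minimizes $\ell(s)-\tilde c\cdot s$ also attains the minimum in (5.4), together with $x^\circ$. Replace $s^\circ$ by such a vertex, and let $I$ be its support.

The current pieces of one block depend on $s$ in the same way, so they impose only one linear inequality on $s$. There are at most $q(J-1)$ blocks, and the constant imposes one more inequality. A vertex of $P$ therefore has at most $q(J-1)+2$ nonzero coordinates. Thus in both cases

$$|I|\le q(J-1)+2 .$$

*The answer.* Add to $F$ the piece $(t+1,\,1,\,c+\delta\mathbf 1_I)$, and call the result $F'$. By (i), this does not change the values at earlier answers. We have $F'\ge G$, and in both of the cases above $F'(x^\circ,s^\circ)=G(x^\circ,s^\circ)$. Replacing $G$ by $F'$ in (5.4) therefore leaves the minimum equal to $\psi$.

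Answer the query according to $F'$, obtaining $(x',s')$. Since $\ell\le\varphi\le\ell+\sigma$,

$$F'(x',s')+\tfrac\lambda2|x'-w|^2+\ell(s')\le\psi+\sigma. \tag{5.5}$$

Only the new piece depends on $e\cdot x$. The optimality condition therefore gives $e\cdot x'=-\xi\gamma/\lambda$ for some $\xi\in[0,1]$. Put

$$\zeta=\min\{\xi,\ 1-\mathbf 1_I\cdot s'\},\qquad x''=x'+\zeta(\gamma/\lambda)e .$$

Then $G(x'',s')\le F'(x',s')$. Passing from $x'$ to $x''$ decreases the quadratic term by $\frac\delta2[\xi^2-(\xi-\zeta)^2]\ge\delta\zeta^2/2$. Comparison of (5.4) and (5.5) shows that $\delta\zeta^2/2\le\sigma$, that is, $\zeta\le1/m$. Whichever term gives the minimum defining $\zeta$, it follows that

$$\xi\le\mathbf 1_I\cdot s'+1/m .$$

Consequently

$$F'(x',s')\ge-\xi\delta-(c+\delta\mathbf 1_I)\cdot s'\ge-\Big(c+2\delta\mathbf 1_I+\frac\delta m\mathbf 1\Big)\cdot s'.$$

Replace $F$ by $F'$, and increase $c$ by $2\delta\mathbf 1_I+(\delta/m)\mathbf 1$. This establishes (i) for the new answer. The new index forms a block of level 0, with the new piece as its current piece. The sum of the components of $c$ has increased by

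$$(2|I|+1)\delta\le4qJ\delta. \tag{5.6}$$

*Merging blocks.* Whenever there are $J$ blocks of the same level $j$, combine them into one block of level $j+1$. Let $c^-$ be the value which $c$ had before the first round of the first of these blocks. For each index $k$ in the combined block, add the piece $(k,2^{-j-1},c)$ and declare it current. Then replace $c$ by

$$c^+=2c-c^-.$$

Suppose that $k$ belonged to the block $B$. Since $b_B\le c$, its new piece is at most the average of its former current piece and the function $-c\cdot s$. Hence (i) is preserved. Since $b_B\ge c^-$,

$$2^j(c^+-b_B)\le2^{j+1}(c-c^-)=2^{j+1}(c^+-c).$$

This proves (iii) for the former current piece, and by transitivity for the older ones. When no further merge is possible, (ii) holds and the round is complete.

*The final function.* A merge doubles the increase in $c$ accumulated during the blocks being combined. By (5.6), a block of level $j$ accounts for an increase of at most $2^jJ^j\cdot4qJ\delta$ in $\sum_ic_i$. All levels are at most $q-1$. After $N$ rounds, therefore,

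$$\sum_ic_i\le2^{q-1}N\cdot4qJ\delta=m\varepsilon/2 .$$

The method now names $\hat x$. Since $n=2N+2$, we can choose a unit vector $e_{N+1}$ orthogonal to $\hat x$, to the $N$ query points and to $e_1,\dots,e_N$. Add the piece $(N+1,1,c)$. By (i), the answers are still correct, and the last inequality of the lemma holds with $e=e_{N+1}$.

The function $F$ is $\gamma$-Lipschitz in $x$, and $F(0,s)\le0$. Every piece has $\theta\ge2^{1-q}$ and $b\ge0$. Hence every piece is at most $-3\varepsilon$ at

$$x^*=-\frac{3\varepsilon\,2^{q-1}}\gamma\sum_{k=1}^{N+1}e_k .$$

Finally,

$$|x^*|^2\le\frac{18N\,4^{q-1}\varepsilon^2}{\lambda\delta}=\frac{\omega(N)N^2\varepsilon}{m\lambda}=R^2.\qquad∎$$

*Proof of Theorem 5.1.* Let $\bar s=\mathbf 1/m$.

(a) Define $\kappa>0$ by $(\lambda+2r)\kappa^2=2\sigma$. Put $X=\mathbb R^n\times\kappa S$, $x^0=(0,\kappa\bar s)$ and $D=m\varepsilon/(2\kappa)$, and let

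$$f_0(x,\kappa s)=F(x,s),\qquad f_i(x,\kappa s)=\kappa(s_i-2/m).$$

Every subproblem (1.2) has the form (5.2), where $\varphi$ is strictly convex and its gradient is Lipschitz with constant $(\lambda+2r)\kappa^2$. Since $|s-\bar s|\le1$ on $S$, the function $\varphi$ exceeds its linearization at $\bar s$ by at most $\sigma$. Thus the subproblem is a query, and we may take $F$ from Lemma 5.2.

The point $(x^*,\kappa\bar s)$ is optimal, with value $-3\varepsilon$, and it is within $R$ of $x^0$. We have $\Phi(x^0)\le0$. On $X\times Y$,

$$L_r\ge L_0\ge-3\varepsilon-2\kappa D=M_0-V,$$

so (2.1) holds. Since $0\le c_i/\kappa\le D$, the output $(\hat x,\kappa\hat s)$ satisfies

$$f_0+D\sum_i(f_i)_+\ge-c\cdot\hat s+c\cdot(\hat s-2\bar s)\ge-\varepsilon .$$

Its error is therefore at least $2\varepsilon$.

(b) Define

$$K(w,y)=\min_{x\in\mathbb R^n,\ s\in S}\Big\{F(x,s)+\tfrac\lambda2|x-w|^2+y\cdot(s-2\bar s)+\sigma|s-\bar s|^2\Big\}. \tag{5.7}$$

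This function is concave in $y$. In $w$ it is the Moreau envelope of a $\gamma$-Lipschitz convex function. It is therefore convex in $w$, with a gradient that is $\lambda$-Lipschitz and has norm at most $\gamma$. The minimizer $(x,s)$ in (5.7) is unique, so $K$ is differentiable, with gradient $(\lambda(w-x),\,s-2\bar s)$. One query thus determines the value and gradient of $K$, and Lemma 5.2 applies.

We have $K\ge-(m+3)\varepsilon$ on $X\times Y$. Taking $x=w$ and $s=\bar s$ in (5.7), we see that $\Phi(0)\le0$ and $\Phi(x^*)\le-3\varepsilon$. Since $\Phi\ge K(\cdot,0)\ge-3\varepsilon$, the point $x^*$ is a minimizer. On the other hand $c\in Y$, and

$$\Phi(\hat x)\ge K(\hat x,c)\ge\min_d\big\{\gamma\,e\cdot d+\tfrac\lambda2|d|^2\big\}-2c\cdot\bar s\ge-\delta/2-\varepsilon .$$

As $N\ge m$ implies $\delta\le\varepsilon/16$, the error exceeds $\varepsilon$. ∎

The example in (a) does not depend on large multipliers. The number $D$ used there is at most $m^2R\sqrt{\lambda(\lambda+2r)/N}$, and the error in (4.2) can only increase when $D$ is increased.

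The example in (b) also shows that the exponents in Corollary 4.5 are correct for every degree of smoothness.

**Corollary 5.3.** *Let $\nu\in[0,1]$, $H,R>0$ and $N\ge m$. Part (b) of Theorem 5.1 remains true with (2.4) in place of the Lipschitz condition, and with*

$$\varepsilon=\frac{m^\nu HR^{1+\nu}}{\omega(N)\,N^{(1+3\nu)/2}} .$$

*Proof.* With this $\varepsilon$, define $\lambda$ by (5.1). Then $2\gamma=\sqrt{18N}\,2^q\varepsilon/R\le\omega(N)\sqrt N\,\varepsilon/R$. The function (5.7) satisfies (2.4) with constant $\lambda^\nu(2\gamma)^{1-\nu}$, which is at most $H$. ∎

**Corollary 5.4.** *Let $a<\frac12$ and $b$ be fixed. In the setting of Corollary 4.4, or of Corollary 4.5 with $\nu=1$ and $H=\lambda$, no deterministic method has a bound, valid in all dimensions, of the form $m^aT+m^b$ times a polynomial in the logarithms of $m$, $T$ and $V/\varepsilon$.*

*Proof.* Fix an integer $k>\max\{1,b\}$ and take $N=m^k$ in Theorem 5.1. As $m\to\infty$, we have $T=m^{k-1/2+o(1)}$ and $V/\varepsilon=m+4$. The supposed bound is then $o(N)$, although $N$ queries do not suffice. ∎

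*Remark.* The lower bounds determine the exponent of $m$, but they leave open whether the factor $\omega(N)$ can be removed. They do not cover randomized methods or methods which vary $\lambda$ in (1.2). Nor do they cover gradient methods restricted to functions $K$ that are affine in $y$, since (5.7) is not of that kind.

## References

[1] D.P. Bertsekas, "Convexification procedures and decomposition methods for nonconvex optimization problems", *Journal of Optimization Theory and Applications* 29 (1979) 169–197.

[2] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging", *Journal of Mathematical Imaging and Vision* 40 (2011) 120–145.

[3] G.B. Dantzig and P. Wolfe, "Decomposition principle for linear programs", *Operations Research* 8 (1960) 101–111.

[4] O. Devolder, F. Glineur and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle", *Mathematical Programming* 146 (2014) 37–75.

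[5] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa, "Solving smooth min-min and min-max problems by mixed oracle algorithms", in: *Mathematical Optimization Theory and Operations Research: Recent Trends* (Springer, 2021).

[6] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes", *Pacific Journal of Mathematics* 10 (1960) 1257–1261.

[7] O. Güler, "New proximal point algorithms for convex minimization", *SIAM Journal on Optimization* 2 (1992) 649–664.

[8] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization", *Journal of Complexity* 31 (2015) 1–14.

[9] A.T. Kalai and S. Vempala, "Simulated annealing for convex optimization", *Mathematics of Operations Research* 31 (2006) 253–266.

[10] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving matrix games with near-optimal matvec complexity", arXiv:2601.02347.

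[11] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games", arXiv:2412.06990.

[12] A.Yu. Levin, "On an algorithm for the minimization of convex functions", *Soviet Mathematics Doklady* 6 (1965) 286–290.

[13] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure", *Mathematics of Operations Research* 35 (2010) 52–78.

[14] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[15] Yu. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$", *Soviet Mathematics Doklady* 27 (1983) 372–376.

[16] D.J. Newman, "Location of the maximum on unimodal surfaces", *Journal of the ACM* 12 (1965) 395–398.

[17] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems", *Mathematical Programming* 185 (2021) 1–35.

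[18] A. Prékopa, "On logarithmic concave measures and functions", *Acta Scientiarum Mathematicarum (Szeged)* 34 (1973) 335–343.

[19] R.T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization", *Mathematical Programming* 5 (1973) 354–373.

[20] R.T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming", *Mathematics of Operations Research* 1 (1976) 97–116.

[21] Y. Xu, "First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems", *SIAM Journal on Optimization* 32 (2022) 1759–1790.

[22] Z. Zhang and G. Lan, "Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization", arXiv:2210.05807.
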